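# A necessary and sufficient condition for the solvability of a coupled dynamical system with monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two coupled differential inclusions governed by time-dependent monotone operators in a separable Hilbert space. The first is written with respect to a continuous Stieltjes measure and carries an integral perturbation. We determine all operators for which the system has a global weak solution for every pair of Carathéodory perturbations of linear growth with integrable coefficients. The condition is that each inclusion be weakly solvable for every integrable forcing term and have a compact unforced evolution. This contains an existence theorem of Abdi and Saïdi. For a single constant maximal monotone operator, it shows that global weak solvability under all integrably bounded Carathéodory perturbations forces the semigroup to be compact. An application to optimal control is given.

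*2020 Mathematics Subject Classification.* Primary 34G25; Secondary 34A60, 47H05, 49J27.

*Key words and phrases.* Differential inclusion, monotone operator, integral perturbation, compact evolution, Peano's theorem, optimal solution.

## 1. Introduction and preliminary material

This paper is concerned with the system

$$
\begin{cases}
-\dfrac{du}{d\rho}(t)\in B_1(t)u(t)+\displaystyle\int_0^t f_1(t,s,x(s),u(s))\,d\rho(s) & d\rho\text{-a.e. } t\in I:=[0,T],\\[2mm]
-\dot x(t)\in B_2(t)x(t)+f_2(t,x(t),u(t)) & \text{a.e. } t\in I,\\[1mm]
(u(0),x(0))=(u_0,x_0).
\end{cases}\tag{1.1}
$$

Here $B_1(t)$ and $B_2(t)$ are monotone operators in a real separable Hilbert space $H$, and $\rho:I\to\mathbb R$ is continuous and nondecreasing, with $\rho(0)=0$.

Abdi and Saïdi [1, Theorem 2.1] solved (1.1) for Carathéodory maps $f_1,f_2$ of linear growth and initial values in the domains. Their operators are maximal monotone and satisfy the following conditions.

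- $(H_1)$ $\operatorname{dis}(B_1(t),B_1(s))\le|\rho(t)-\rho(s)|$ and $\operatorname{dis}(B_2(t),B_2(s))\le|\alpha(t)-\alpha(s)|$, for a nondecreasing $\alpha\in W^{1,2}(I,\mathbb R)$.
- $(H_2)$ $\|B_i^0(t)b\|\le c(1+\|b\|)$ for $b\in D(B_i(t))$, $i=1,2$.
- $(H_3)$ Bounded subsets of each domain $D(B_i(t))$ are relatively compact.

In these conditions $B^0b$ is the element of least norm of $Bb$, and dis is Vladimirov's pseudo-distance [16]:

$$\operatorname{dis}(A,B)=\sup\Big\{\frac{\langle v-v',b'-b\rangle}{1+\|v\|+\|v'\|}:\ v\in Ab,\ v'\in Bb'\Big\}.$$

Our first purpose is to replace $(H_1)$–$(H_3)$ by two weaker properties of each uncoupled inclusion: solvability (S) for a prescribed forcing term, and compactness (K) of the unforced evolution. No modulus of continuity in time and no bound on the minimal sections is assumed. In this generality the solutions are weak in the sense of Brézis [6]. Under the hypotheses of [1] they are strong.

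Our second and main purpose is to show that (S) and (K) are also necessary, once the growth coefficients of $f_1,f_2$ are allowed to be integrable functions. For this class of perturbations, therefore, the assumptions on the operators cannot be weakened further.

The sufficiency of compactness has a long history. Pazy [13] treated compact linear semigroups, and Baras [4] and Vrabie [17] nonlinear ones. See [12] for compact evolution operators and [5] for recent results with Carathéodory forcing. Coupled nonautonomous systems are studied in [2, 15], and integral perturbations under Lipschitz and one-sided Lipschitz conditions in [8]. Several of these works allow set-valued terms or state-dependent constraints, which we do not consider. A hypothesis of type (S), for an associated sweeping process, appears in Tolstonogov's comparison theorems [14].

In the opposite direction, Yorke [18] and Godunov [7] showed that Peano's theorem fails in infinite dimensions, which is the case of the zero operator. A counterexample with a normal cone is recalled in [8]. We construct a counterexample for every family that satisfies (S) but not (K). To our knowledge this is new even for a constant operator, where it is a converse to the Pazy–Vrabie theorem for Carathéodory perturbations. From [7, 18] we borrow the device of acting on a sequence of time intervals that accumulate at one point from the right.

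The rest of this section contains definitions and lemmas. The main theorem is proved in Section 2, and Section 3 deals with a minimization problem.

A map is *Carathéodory* if it is measurable in the time variables and continuous in the state variables. It is *integrably bounded* if its norm is at most an integrable function of the time variables. Below, $\mu$ is a finite nonnegative Borel measure on $I$ without atoms, and $B=(B(t))_{t\in I}$ is any family of monotone operators in $H$.

**Definition 1.1.** Let $J\subset I$ be a compact interval and $h\in L^1(J,H;\mu)$. A *strong solution with forcing $h$* is a map $y:J\to H$ such that $dy=y'\,d\mu$ for some $y'\in L^1(J,H;\mu)$ and

$$-y'(t)\in B(t)y(t)+h(t)\qquad\mu\text{-a.e. } t\in J.\tag{1.2}$$

A *weak solution with forcing $h$* is a uniform limit of strong solutions whose forcings tend to $h$ in $L^1$. A *free solution* is a weak solution with forcing $0$.

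Weak solutions are continuous, and their restrictions to subintervals are weak solutions.

**Lemma 1.2.** *If $y,\tilde y$ are weak solutions with forcings $h,\tilde h$, then for $s\le t$*

$$\|y(t)-\tilde y(t)\|^2\le\|y(s)-\tilde y(s)\|^2-2\int_s^t\langle h-\tilde h,y-\tilde y\rangle\,d\mu,\tag{1.3}$$

$$\|y(t)-\tilde y(t)\|\le\|y(s)-\tilde y(s)\|+\int_s^t\|h-\tilde h\|\,d\mu.\tag{1.4}$$

*Proof.* For strong solutions, apply the chain rule to $\|y-\tilde y\|^2$ and to $(\|y-\tilde y\|^2+\varepsilon)^{1/2}$, use monotonicity, and let $\varepsilon\to0$. Both inequalities pass to the limits in Definition 1.1. □

**Definition 1.3.** For $a\in H$, we consider two properties of the triple $(B,\mu,a)$.

- **(S)** For every $h\in L^1(I,H;\mu)$ there is a weak solution on $I$ with forcing $h$ and initial value $a$. It is unique by (1.4) and is denoted by $Sh$.
- **(K)** If $\mu([s,t])>0$ and $(y_j)$ is a uniformly bounded sequence of free solutions on $[s,t]$, then $\{y_j(t):j\ge1\}$ is relatively compact.

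The following known facts are needed only for the corollaries and the example.

**Proposition 1.4.**

(1) [6, Chapter III] *Let $B(t)=A$ be a fixed maximal monotone operator, $\mu=dt$ and $a\in\overline{D(A)}$. Then* (S) *holds, and the free solutions are the orbits of the semigroup generated by $-A$ on $\overline{D(A)}$.*

(2) [9, Theorems 1 and 3], [3, Theorem 3.1] *Let $B_1(t),B_2(t)$ be maximal monotone and satisfy $(H_1)$–$(H_2)$. Let $(B,\mu)$ be $(B_1,d\rho)$ or $(B_2,dt)$. For $s\in I$, $b\in D(B(s))$ and bounded measurable $h$, there is a strong solution on $[s,T]$ with $y(s)=b$ and $y(t)\in D(B(t))$ for all $t$.*

(3) [9, 16] *The Hausdorff distance between the domains of two maximal monotone operators is at most their pseudo-distance.*

The next lemma takes the place of the velocity estimates of [1]. It recovers weak convergence from the convergence of distances, as in Opial's argument [11].

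**Lemma 1.5.** *Let $y_n$ be weak solutions on $I$ with a common initial value and with forcings $\|h_n\|\le\phi\in L^1(\mu)$. Then a subsequence converges weakly at every point of $I$.*

*Proof.* By (1.4), $\|y_n-y_k\|_\infty\le R:=2\|\phi\|_{L^1}$. By (1.3), the uniformly bounded functions

$$t\mapsto\|y_n(t)-y_k(t)\|^2-4R\int_0^t\phi\,d\mu$$

are nonincreasing. Helly's theorem and a diagonal extraction give a subsequence $(n_j)$ such that $\|y_{n_j}(t)-y_k(t)\|$ converges for every $k$ and $t$. By polarization, so does $\langle y_{n_j}(t)-y_1(t),y_k(t)-y_1(t)\rangle$. The bounded sequence $y_{n_j}(t)-y_1(t)$ lies in the closed span of the vectors $y_k(t)-y_1(t)$. Hence it converges weakly. □

The last lemma turns quantities attached to trajectories into continuous functions of the current state. It uses McShane's extension formula [10].

**Lemma 1.6.** *Let $J$ be an interval, $\kappa:J\to\,]0,\infty[$ continuous, $L>0$, and $\mathcal X$ a nonempty set. To each $\xi\in\mathcal X$ attach continuous maps $y^\xi:J\to H$ and $q_k^\xi:J\to\mathbb R$, $k\ge1$. Suppose that, pointwise on $J$, $q_k^\xi\le\kappa$, $\limsup_{k}q_k^\xi\le0$, and*

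$$|q_k^\xi-q_k^\zeta|\le L\|y^\xi-y^\zeta\|+\kappa/4\qquad(\xi,\zeta\in\mathcal X).\tag{1.5}$$

*Then there are Carathéodory functions $\psi_k:J\times H\to[0,1]$ with the following properties.*

1. *For each $t$, every point of $H$ has a neighbourhood on which all but finitely many $\psi_k(t,\cdot)$ vanish.*
2. *$\psi_k(t,y^\xi(t))$ equals $1$ if $q_k^\xi(t)=\kappa(t)$, and equals $0$ if $q_k^\xi(t)\le\kappa(t)/4$.*
3. *If* (1.5) *holds without the term $\kappa/4$, then $\psi_k(t,y^\xi(t))=(2q_k^\xi(t)/\kappa(t)-1)^+$.*

*Proof.* Put

$$Q_k(t,b)=\sup_{\xi\in\mathcal X}\{q_k^\xi(t)-10L\|b-y^\xi(t)\|\},\qquad\psi_k=(2Q_k/\kappa-1)^+.$$

The function $Q_k$ is at most $\kappa$, lower semicontinuous in $t$, and $10L$-Lipschitz in $b$. By (1.5),

$$q_k^\xi(t)\le Q_k(t,y^\xi(t))\le q_k^\xi(t)+\kappa(t)/4,$$

with equality on the left in the situation of (3). This proves (2) and (3).

Fix $(t,b)$ and omit $t$ from the notation. Suppose that $\psi_k$ does not vanish identically on the ball of centre $b$ and radius $\kappa/(100L)$. Then $Q_k(b)>2\kappa/5$. Hence some $\xi_k$ satisfies $q_k^{\xi_k}>2\kappa/5$ and $10L\|b-y^{\xi_k}\|<3\kappa/5$. Fix one such index $k_0$. For every such $k$, (1.5) gives

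$$q_k^{\xi_{k_0}}>\Big(\frac25-\frac3{25}-\frac14\Big)\kappa=\frac{3\kappa}{100}.$$

This is possible for only finitely many $k$, which proves (1). □

## 2. Main result

We call $f_1:I\times I\times H\times H\to H$ and $f_2:I\times H\times H\to H$ *admissible* if they are Carathéodory and

$$\|f_1(t,s,x,u)\|\le m(t,s)(1+\|x\|+\|u\|),\qquad\|f_2(t,x,u)\|\le l(t)(1+\|x\|+\|u\|),$$

with $m\in L^1(d\rho\otimes d\rho)$ and $l\in L^1(dt)$. For $z=(u,x)\in\mathcal C(I,H\times H)$ put

$$\mathcal F_1z(t)=\int_0^tf_1(t,s,x(s),u(s))\,d\rho(s),\qquad\mathcal F_2z(t)=f_2(t,x(t),u(t)).$$

The pair $z$ is a *weak solution of* (1.1) if $z(0)=(u_0,x_0)$, $u$ is a weak solution on $I$ for $(B_1,d\rho)$ with forcing $\mathcal F_1z$, and $x$ is one for $(B_2,dt)$ with forcing $\mathcal F_2z$. Strong solutions are defined in the same way.

**Theorem 2.1.** *Let $B_1(t),B_2(t)$, $t\in I$, be monotone operators in $H$, and let $u_0,x_0\in H$. The following are equivalent.*

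(a) *System* (1.1) *has a weak solution for all admissible $f_1,f_2$.*

(b) *Both $(B_1,d\rho,u_0)$ and $(B_2,dt,x_0)$ satisfy* (S) *and* (K).

*When they hold, the set of weak solutions is compact in $\mathcal C(I,H\times H)$ for each admissible pair. Moreover,* (b) *already follows from solvability for all integrably bounded Carathéodory $f_1,f_2$.*

*Proof.* **Part 1: (b) implies (a).** Let $(B,\mu,a)$ satisfy (S) and (K). We first show that

$$\|h_n\|\le\phi\in L^1(\mu)\ \text{ and }\ h_n\rightharpoonup h\text{ in }L^1\quad\Longrightarrow\quad\|Sh_n-Sh\|_\infty\to0.\tag{2.1}$$

Put $y_n=Sh_n$ and $y=Sh$. It suffices to obtain convergence along a subsequence.

Each set $\{y_n(t)\}$ is relatively compact. If $\mu([0,t])=0$, it is a singleton. Otherwise, given $\varepsilon>0$, choose $s$ with $\mu([s,t])>0$ and $\int_s^t\phi\,d\mu<\varepsilon$. The maps $S(h_n1_{[0,s]})$ are uniformly bounded and free on $[s,t]$. Their values at $t$ form a relatively compact set by (K), and lie within $\varepsilon$ of $y_n(t)$ by (1.4).

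By Lemma 1.5, we may therefore assume that $y_n(t)\to\bar y(t)$ in norm for every $t$. By (1.3) and dominated convergence,

$$\|y_n(t)-y(t)\|^2\le4\int_I\phi\|y_n-\bar y\|\,d\mu-2\int_0^t\langle h_n-h,\bar y-y\rangle\,d\mu\to0.$$

Thus $\bar y=y$, and the same inequality gives uniform convergence. This proves (2.1).

Let $S_1,S_2$ be the two solution maps, and put $\Phi z=(S_1\mathcal F_1z,S_2\mathcal F_2z)$. By (1.4) and dominated convergence, $\Phi$ is continuous on $\mathcal C(I,H\times H)$. Dominated sequences have weakly convergent subsequences in $L^1$, so (2.1) shows that $\Phi$ maps bounded sets to relatively compact sets.

Suppose that $z=\lambda\Phi z$ with $0\le\lambda\le1$, and put $r=1+\|u\|+\|x\|$. By (1.4) and Fubini's theorem,

$$r(t)\le C+\int_0^tr\,d\nu,\qquad d\nu(s)=\Big(\int_Im(\tau,s)\,d\rho(\tau)\Big)d\rho(s)+l(s)\,ds,\tag{2.2}$$

where $C=1+\|S_10\|_\infty+\|S_20\|_\infty$. The measure $\nu$ is finite and has no atoms, so Gronwall's lemma gives $r\le Ce^{\nu(I)}$. Schaefer's theorem yields a fixed point of $\Phi$. The set of fixed points is closed, bounded and equal to its image, hence compact.

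**Part 2: preparation of the converse.** Assume solvability for all integrably bounded Carathéodory perturbations. Given integrable $h_1,h_2$, take $f_2=h_2(t)$ and $f_1=1_{\{s<t\}}h_1(t)/\rho(t)$, with $f_1=0$ on the $d\rho$-null set where $\rho(t)=0$. This proves (S) for both triples.

Now let $(B,\mu,a)$ satisfy (S) but not (K). We shall construct perturbations that repeatedly read an index from the state and then impose a larger one. Infinitely many such steps precede any given step, which will exclude a solution.

Since (K) fails, there are a compact interval $J$ with $\mu(J)>0$ and uniformly bounded free solutions $y_1,y_2,\dots$ on $J$ whose final values are at mutual distance at least $\delta>0$. Put

$$y_0=S0,\qquad e_j=y_j-y_0,\qquad d_{ij}=\|y_i-y_j\|^2.$$

Fix $M\ge1$ with $d_{ij}\le M^2$ for all $i,j\ge0$. The functions $d_{ij}$ are nonincreasing, so $d_{ij}\ge\delta^2$ on $J$ for $1\le i<j$. For $s\le t$ in $J$, define

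$$\omega(s,t)=\Big(3\sup_{i,j\ge0}\big(d_{ij}(s)-d_{ij}(t)\big)\Big)^{1/2}.$$

This quantity is nondecreasing with respect to the interval $[s,t]$.

*Regular times.* Call an interior point $t$ of $J$ *regular* if $\omega(s,s')\to0$ as $s\uparrow t$ and $s'\downarrow t$. We claim that, after passing to a subsequence of $(y_j)_{j\ge1}$, all but countably many points are regular.

Let $Q$ be countable and dense in $J$, and regard the $d_{ij}$ as points of the compact metrizable space $[0,M^2]^Q$. By successive extractions, arrange that $d_{ij}\to d_i$ as $j\to\infty$ for each $i\ge0$, that $d_i\to d$, and that $d_{ij}$ is within $1/j$ of $d_i$ whenever $i<j$. Then

$$\mathcal D=\{d_{ij}:i<j\}\cup\{d_i:i\ge0\}\cup\{d\}$$

is a countable compact set of nonincreasing functions on $Q$. For all but countably many $t$, no member of $\mathcal D$ jumps at $t$. For such $t$, the continuous functions $g\mapsto g(s)-g(s')$ on $\mathcal D$ decrease to $0$ as $s\uparrow t$ and $s'\downarrow t$ in $Q$. By Dini's theorem the convergence is uniform, which proves the claim.

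*Independent directions.* Put $\gamma=\min\{1,\delta/4\}$. For each $t\in J$, every infinite set of positive indices has an infinite subset $P$ such that

$$\Big\|\sum_{j\in P}\beta_je_j(t)\Big\|\ge\gamma\|\beta\|_{\ell^2}\qquad(\beta\in\ell^1(P)).\tag{2.3}$$

Indeed, pass to a subsequence with $e_j(t)\rightharpoonup\bar e$, and let $g_j$ be the projection of $e_j(t)$ onto $\bar e^\perp$. Then $g_j-(e_j(t)-\bar e)\to0$. Hence $g_j\rightharpoonup0$ and $\liminf\|g_j\|\ge\delta/2$. A further extraction gives $\|g_j\|^2\ge\delta^2/8$ and $\sum_{i\ne j}|\langle g_i,g_j\rangle|\le\delta^2/16$. These bounds imply (2.3).

*Convex combinations.* Let $\Lambda$ be the set of nonnegative sequences $w=(w_j)_{j\ge1}$ with sum at most $1$. Put $w_0=1-\sum_{j\ge1}w_j$ and

$$p_w(t)=\sum_{i\ge0}w_iy_i(t)=y_0(t)+\sum_{j\ge1}w_je_j(t).$$

We have $\|p_w-p_{\tilde w}\|^2=-\frac12\sum_{i,j\ge0}(w_i-\tilde w_i)(w_j-\tilde w_j)d_{ij}$ and $\sum_{i\ge0}|w_i-\tilde w_i|\le2$. Therefore

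$$\|p_w(s)-p_{\tilde w}(s)\|\le\|p_w(t)-p_{\tilde w}(t)\|+\omega(s,t).\tag{2.4}$$

The next estimate is a dynamic form of Zarantonello's observation [19] that a nonexpansive map is almost affine where it almost preserves distances. Let $y$ be a weak solution on $[s,t]\subset J$ with forcing $h$. Let $w(\tau)=w(s)+\int_s^\tau\pi\,d\mu$ stay in $\Lambda$, where $\pi_j\ge0$ for $j\ge1$. Then

$$
\begin{aligned}
\|y(t)-p_{w(t)}(t)\|^2\le{}&\|y(s)-p_{w(s)}(s)\|^2+\omega(s,t)^2\\
&-2\int_s^t\Big\langle h+\sum_{j\ge1}\pi_je_j,\ y-p_w\Big\rangle d\mu.
\end{aligned}\tag{2.5}
$$

To prove this, put $\pi_0=-\sum_{j\ge1}\pi_j$ and $a_i=\|y-y_i\|^2$. In the following sums the indices start at $0$. By (1.3), each $a_i$ is continuous and of bounded variation, with $da_i\le-2\langle h,y-y_i\rangle\,d\mu$. The product rule and summation give

$$
\begin{aligned}
&\Big[\sum_iw_i(\tau)a_i(\tau)-\frac12\sum_{i,j}w_i(\tau)w_j(\tau)d_{ij}(s)\Big]_{\tau=s}^{\tau=t}\\
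&\qquad\le\int_s^t\Big(\sum_i\pi_i\Big(a_i-\sum_jw_jd_{ij}(s)\Big)-2\langle h,y-p_w\rangle\Big)d\mu.
\end{aligned}
$$

Replace $d_{ij}(s)$ by the current value $d_{ij}(\tau)$ on both sides. Since $\int_s^t\sum_i|\pi_i|\,d\mu\le2$, the error is at most $(\frac12+2)\,\omega(s,t)^2/3$. Now (2.5) follows from the identities

$$\sum_iw_ia_i-\frac12\sum_{i,j}w_iw_jd_{ij}=\|y-p_w\|^2,$$

$$\sum_i\pi_i\Big(a_i-\sum_jw_jd_{ij}\Big)=-2\Big\langle\sum_{j\ge1}\pi_je_j,\ y-p_w\Big\rangle,$$

the second of which uses $\sum_i\pi_i=0$. In particular, whenever the integral in (2.5) is nonnegative,

$$\|y(t)-p_{w(t)}(t)\|\le\|y(s)-p_{w(s)}(s)\|+\omega(s,t).\tag{2.6}$$

*Choice of scales.* Put $\theta=\gamma/(48M)$ and $\varepsilon_n=\theta^n$. Choose a regular point $t_\infty$ such that $\mu([t_\infty,t])>0$ for all $t>t_\infty$; $\mu$-almost every point of $J$ will do. Next choose regular points $t_n\downarrow t_\infty$ and points $s_n\in\,]t_{n+1},t_n[$, $n\ge1$, such that

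$$\omega(t_\infty,t_n)\le\varepsilon_{n+1}$$

and both $W_n=\,]t_{n+1},s_n[$ and $R_n=[s_n,t_n[$ have positive measure.

Take infinite index sets $P_1'\supset P_2'\supset\cdots$ such that (2.3) holds on $P_n'$ at time $t_n$. Choose pairwise disjoint infinite sets $P_n\subset P_{n+1}'$. Then (2.3) holds on $P_n$ at time $t_n$, and on $P_n\cup P_{n+1}$ at time $t_{n+1}$.

Let $\Lambda_n$ consist of those $v\in\Lambda$ that are supported in $P_n$ and have sum at most $2\varepsilon_n$. If $j$ is the $k$-th element of $P_n$, we write $e_{n,k}$ for $e_j$, and we index the corresponding coordinate of $v\in\Lambda_n$ by $k$.

By (2.3) and orthogonal projection, there is a linear map $\Theta_n:H\to\ell^2$ of norm at most $1/\gamma$ that sends $e_{n,k}(t_n)$ to the $k$-th unit vector. Let $\lambda_{n,k}(b)$ be the $k$-th coordinate of $\Theta_n(b-y_0(t_n))$, and put

$$N_n(b)=\max_{k\ge1}\ k\min\{1,(8\lambda_{n,k}(b)/\varepsilon_n-1)^+\}.$$

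The $\lambda_{n,k}$ are $1/\gamma$-Lipschitz and tend to $0$ pointwise as $k\to\infty$. So, locally, only finitely many terms are nonzero, and $N_n:H\to[0,\infty[$ is continuous. Since $4M\varepsilon_{n+1}/\gamma=\varepsilon_n/12$, for $v\in\Lambda_n$ we have

$$v_k\ge\frac{\varepsilon_n}2,\quad\|b-p_v(t_n)\|\le4M\varepsilon_{n+1}\quad\Longrightarrow\quad\lambda_{n,k}(b)\ge\frac{\varepsilon_n}4,\quad N_n(b)\ge k.\tag{2.7}$$

**Part 3: (K) is necessary for the first inclusion.** Suppose that the triple of Part 2 is $(B_1,d\rho,u_0)$. Apply Lemma 1.6 on $R_n$ to the set of all free solutions $y$ on $[s_n,t_n]$, with

$$\kappa=\varepsilon_n/4,\qquad q_k^y=\min\{\kappa,\lambda_{n,k}(y(t_n))\}.$$

Distances between free solutions are nonincreasing. Hence (1.5) holds with $L=1/\gamma$ and without the term $\kappa/4$. With the resulting functions $\psi_{n,k}$, put

$$\sigma_n(s,b)=1+\max_kk\,\psi_{n,k}(s,b).$$

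This is a Carathéodory function. By Lemma 1.6(3), it is constant along each free solution on $[s_n,t_n]$.

For $t\in W_n$ and $s\in R_{n+1}$, define

$$f_1(t,s,x,u)=-\frac{\varepsilon_n}{\mu(W_n)\mu(R_{n+1})}\sum_{k\ge1}\big(1-|\sigma_{n+1}(s,u)-k|\big)^+e_{n,k}(t).$$

Put $f_1=0$ elsewhere, and $f_2=0$. The coefficients in the sum add up to $1$. Thus $f_1$ is Carathéodory and has a majorant of integral $M\sum_n\varepsilon_n<\infty$.

Suppose that $(u,x)$ is a weak solution of (1.1). Then $u$ is free on each $[s_n,t_n]$, so $\sigma_n(s,u(s))$ has a constant value $\bar\sigma_n\ge1$ on $R_n$. On $W_n$, the forcing of $u$ is

$$-\frac1{\mu(W_n)}\sum_kv_ke_{n,k},\qquad v_k=\varepsilon_n(1-|\bar\sigma_{n+1}-k|)^+.$$

By (1.4), $\|u(t_{n+1})-y_0(t_{n+1})\|\le M\sum_{i>n}\varepsilon_i\le2M\varepsilon_{n+1}$. Apply (2.6) on $[t_{n+1},t_n]$, with $w(t_{n+1})=0$ and $\pi=v1_{W_n}/\mu(W_n)$. This gives

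$$\|u(t_n)-p_v(t_n)\|\le3M\varepsilon_{n+1}.$$

Some $k\ge\bar\sigma_{n+1}-\frac12$ has $v_k\ge\varepsilon_n/2$. By (2.7) and Lemma 1.6(2), $\psi_{n,k}(s,u(s))=1$ on $R_n$. Hence $\bar\sigma_n\ge\bar\sigma_{n+1}+\frac12$ for every $n$. This is impossible, because $\bar\sigma_1$ is finite.

**Part 4: (K) is necessary for the second inclusion.** Suppose that the triple of Part 2 is $(B_2,dt,x_0)$. The perturbation now has no memory, so the index has to be read from a state that is being modified at the same time. Put

$$C_n(t)=\overline{\{p_v(t):v\in\Lambda_n\}},$$

a closed convex set containing $y_0(t)$. We define a map $f(t,b)$ that brings the state exactly into $C_n(t_n)$ during $R_n$ and raises the index during $W_n$. At all other times we set $f=0$.

*Definition on $R_n$.* Put $r_i=2^{2-i}M\varepsilon_n$ for $i\ge0$. Since $t_n$ is regular, there are points $s_n=\tau_0<\tau_1<\cdots\uparrow t_n$ with $\omega(\tau_i,t_n)\le r_i/4$. Let $\Pi_r$ denote the projection onto the closed ball of centre $0$ and radius $r$, and set

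$$f(t,b)=\frac{16}{\tau_{i+1}-\tau_i}\,\Pi_{2r_i}\big(b-\operatorname{proj}_{C_n(t)}b\big),\qquad\tau_i\le t<\tau_{i+1}.$$

Since $\Lambda_n$ is separable in $\ell^1$, the set $C_n(t)$ is the closure of the values at $t$ of countably many continuous curves. The projection onto it is therefore Borel in $t$. So $f$ is Carathéodory on $R_n$, with a majorant of integral $32\sum_ir_i=256M\varepsilon_n$. Moreover,

$$\langle f(t,b),b-p_v(t)\rangle\ge0\qquad(t\in R_n,\ v\in\Lambda_n).\tag{2.8}$$

*Definition on $W_n$.* Write $t_*=t_{n+1}$. There is an increasing absolutely continuous function $\kappa$ on $[t_*,s_n]$ with

$$\kappa(t_*)=0,\qquad\kappa(s_n)=\varepsilon_n,\qquad\omega(t_*,t)\le2\theta\kappa(t).$$

Indeed, since $t_*$ is regular, we can choose $s_n=\tau_0'>\tau_1'>\cdots\downarrow t_*$ with $\omega(t_*,\tau_i')\le2^{-i}\varepsilon_{n+1}$. We then interpolate the values $\kappa(\tau_i')=2^{-i}\varepsilon_n$ linearly.

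Let $\mathcal X$ be the set of pairs $(y,\pi)$ such that

- $\pi=(\pi_k)_{k\ge1}$ is measurable, with $\pi_k\ge0$ and $\sum_k\pi_k\le2\dot\kappa$;
- $y$ is a weak solution on $[t_*,s_n]$ with forcing $-\sum_k\pi_ke_{n,k}$, and $y(t_*)\in C_{n+1}(t_*)$.

It contains $(y_0,0)$. For each pair, put $v(t)=\int_{t_*}^t\pi\,d\tau\in\Lambda_n$.

Take two such pairs and put $\Delta=\|y(t)-\tilde y(t)\|$. For $w,\tilde w\in\Lambda_{n+1}$, (2.4) and two applications of (2.6) give

$$
\begin{aligned}
\|p_{w+v(t)}(t_*)-p_{\tilde w+\tilde v(t)}(t_*)\|\le{}&\Delta+6\theta\kappa(t)\\
&+\|y(t_*)-p_w(t_*)\|+\|\tilde y(t_*)-p_{\tilde w}(t_*)\|.
\end{aligned}
$$

By (2.3) on the disjoint union $P_n\cup P_{n+1}$, the left side is at least $\gamma|v_k(t)-\tilde v_k(t)|$. It is also at least $\|p_w(t_*)-p_{\tilde w}(t_*)\|-4M\kappa(t)$. Letting $p_w(t_*)\to y(t_*)$ and $p_{\tilde w}(t_*)\to\tilde y(t_*)$, we obtain

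$$|v_k(t)-\tilde v_k(t)|\le\frac\Delta\gamma+\frac{\kappa(t)}8,\qquad\|y(t_*)-\tilde y(t_*)\|\le\Delta+5M\kappa(t).\tag{2.9}$$

For $k\ge1$, consider the two disjoint closed sets

$$E_k=\{b:|N_{n+1}(b)+\tfrac32-k|\le\tfrac12\},\qquad G_k=\{b:|N_{n+1}(b)+\tfrac32-k|\ge1\}.$$

Every $b$ belongs to some $E_k$, and then $k\ge N_{n+1}(b)+1$. Every $b$ belongs to all but at most two of the $G_k$. Write $\varrho(b,E)=\min\{1,\operatorname{dist}(b,E)\}/(40M)$, with $\operatorname{dist}(b,\emptyset)=\infty$. Attach to $(y,\pi)\in\mathcal X$ the functions

$$q_k(t)=\min\big\{v_k(t)+\varrho(y(t_*),G_k),\ \ \kappa(t)-\varrho(y(t_*),E_k)\big\}.$$

Then $q_k\le\kappa$. Also $q_k\le v_k$ for all but at most two indices, so $\limsup_kq_k\le0$. By (2.9), inequality (1.5) holds with $L=2/\gamma$. Let $\psi_k$ be given by Lemma 1.6 on $W_n$, and set

$$f(t,b)=-\sum_k\pi_k(t,b)e_{n,k}(t),\qquad\pi_k(t,b)=\frac{\dot\kappa(t)\,\psi_k(t,b)}{\max\{1,\frac12\sum_i\psi_i(t,b)\}}.$$

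The sums are locally finite in $b$, and $\sum_k\pi_k\le2\dot\kappa$. Thus $f$ is Carathéodory on $W_n$, with a majorant of integral $2M\varepsilon_n$.

Altogether, $f$ is an integrably bounded Carathéodory map on $I\times H$. Take $f_1=0$ and $f_2(t,x,u)=f(t,x)$, and suppose that $(u,x)$ is a weak solution of (1.1).

*Claim 1: $x(t_n)\in C_n(t_n)$ for every $n$.*

We have $x(t_\infty)=y_0(t_\infty)$. By (1.4), $\|x-y_0\|$ increases by at most $2M\varepsilon_i$ across $W_i$. By (1.3) and (2.8) with $v=0$, it does not increase across $R_i$. Hence $D(t):=\operatorname{dist}(x(t),C_n(t))$ satisfies

$$D(s_n)\le2M\sum_{i\ge n}\varepsilon_i\le r_0.$$

By (2.8), we may apply (2.6) with constant weights. This gives

$$D(t)\le D(s)+\omega(s,t)\qquad(s_n\le s\le t\le t_n).$$

Suppose that $D(\tau_i)\le r_i$. Then $D\le2r_i$ on $[\tau_i,\tau_{i+1}[$, so the truncation $\Pi_{2r_i}$ is inactive there. On this interval,

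$$\langle f(t,x(t)),x(t)-p_v(t)\rangle\ge\frac{16D(t)^2}{\tau_{i+1}-\tau_i}\qquad(v\in\Lambda_n).$$

Apply (2.5) with constant weights $v$ and take the infimum over $v$:

$$\frac{32}{\tau_{i+1}-\tau_i}\int_{\tau_i}^{\tau_{i+1}}D^2\,dt\le r_i^2+\frac{r_i^2}{16}<2r_i^2.$$

Thus $D\le r_i/4$ somewhere in the interval, and so $D(\tau_{i+1})\le r_i/2=r_{i+1}$. By induction, $D(t_n)\le r_i+r_i/4$ for every $i$. Hence $D(t_n)=0$.

*Claim 2: $N_n(x(t_n))\ge N_{n+1}(x(t_{n+1}))+1$ for every $n$.*

By Claim 1, the pair $(x,\pi(\cdot,x(\cdot)))$ on $[t_*,s_n]$ belongs to $\mathcal X$. Let $v$ and $q_k$ be the functions attached to it, and put $b=x(t_*)$.

Suppose that $b\in G_k$. Then $\varrho(b,E_k)>0$. Since $\kappa(t_*)=0$, we have $q_k<0$ near $t_*$, so $v_k=0$ there. Also $q_k\le v_k$, so $\dot v_k=0$ almost everywhere on the set where $v_k<\kappa/4$. By continuity, $v_k$ cannot leave $0$ at any later time. Hence $v_k\equiv0$ and $\psi_k(t,x(t))=0$ throughout $W_n$.

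It follows that at most two of the $\psi_k(t,x(t))$ are nonzero. Consequently $\dot v_k=\dot\kappa\,\psi_k(t,x(t))$ almost everywhere, for every $k$.

Now choose $k$ with $b\in E_k$. Then $g:=\varrho(b,G_k)>0$ and $q_k=\min\{v_k+g,\kappa\}$. The absolutely continuous function $\kappa-v_k$ vanishes at $t_*$. By Lemma 1.6(2), its derivative is zero almost everywhere on the set where it is less than $g$. It therefore vanishes identically, and $v_k(s_n)=\varepsilon_n$.

Apply (2.6) on $[t_*,s_n]$ with weights $v(t)$, and then on $[s_n,t_n]$ with the constant weights $v(s_n)$. Since $b\in C_{n+1}(t_*)$, we obtain

$$\|x(t_n)-p_{v(s_n)}(t_n)\|\le\|b-y_0(t_*)\|+2\varepsilon_{n+1}\le4M\varepsilon_{n+1}.$$

By (2.7), $N_n(x(t_n))\ge k\ge N_{n+1}(b)+1$, as claimed.

Claim 2 gives $N_1(x(t_1))\ge n$ for every $n$, a contradiction. The theorem is proved. □

The first corollary recovers [1, Theorem 2.1] and shows that $(H_3)$ is necessary within the class of operators considered there.

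**Corollary 2.2.** *Let $B_1(t),B_2(t)$ be maximal monotone and satisfy $(H_1)$–$(H_2)$, and let $u_0\in D(B_1(0))$, $x_0\in D(B_2(0))$. Then $(H_3)$ implies assertion* (a) *of Theorem 2.1, and the converse holds if $\rho(T)>0$. If $m$ and $l$ are constants, every weak solution is strong, and for some constant $C$*

$$\Big\|\frac{du}{d\rho}\Big\|\le C\quad d\rho\text{-a.e.},\qquad\|\dot x\|\le C(1+\dot\alpha)\quad\text{a.e.}$$

*Proof.* Let $(B,\mu,\eta)$ be $(B_1,d\rho,1)$ or $(B_2,dt,\dot\alpha)$. Proposition 1.4(2), inequality (1.4) and the density of bounded maps in $L^1$ give (S). If $m,l$ are constants, the forcings $\mathcal F_iz$ are bounded, so weak solutions are strong by uniqueness.

Let $y$ be a strong solution as in Proposition 1.4(2). For $\mu$-almost every $t$ and all $s<t$, $(H_1)$ gives

$$\langle y'(t)+h(t)+B^0(s)y(s),\,y(t)-y(s)\rangle\le\big(1+\|y'(t)+h(t)\|+\|B^0(s)y(s)\|\big)\int_s^t\eta\,d\mu.$$

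Divide by $\mu([s,t])$ and let $s\uparrow t$. With $\beta=\|h\|_\infty+c(1+\|y\|_\infty)$, we get $\|y'\|^2\le\beta\|y'\|+\eta(1+\beta+\|y'\|)$. Hence

$$\|y'\|\le1+\beta+2\eta\qquad\mu\text{-a.e.}\tag{2.10}$$

Together with (2.2), this proves the stated bounds.

Assume $(H_3)$, and let $(y_j)$ be as in (K). For $\mu$-almost every $\tau\in[s,t]$, all $y_j(\tau)$ lie in $\overline{D(B(\tau))}$. A subsequence converges at one such $\tau$, and hence at $t$ by (1.4). So (K) holds, and Theorem 2.1 gives (a).

Conversely, assume (a) and $\rho(T)>0$, so that (K) holds and $\mu\ne0$. Fix $t\in I$, $R>0$ and $\varepsilon\in\,]0,1[$. Choose $[s,s']\ni t$ with $0<\int_s^{s'}(1+\eta)\,d\mu<\varepsilon$. By Proposition 1.4(3), each $b\in D(B(t))$ with $\|b\|\le R$ is within $\varepsilon$ of a point of $D(B(s))$. The free solution $y$ starting from that point at time $s$ is bounded by $R+1+2\|S0\|_\infty$. By (2.10), $\|y(s')-b\|\le C_R\varepsilon$, with $C_R$ independent of $b$ and $\varepsilon$. The points $y(s')$ form a relatively compact set by (K). Thus bounded subsets of $D(B(t))$ are totally bounded. □

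**Corollary 2.3.** *Let $A$ be maximal monotone in $H$ and $x_0\in\overline{D(A)}$. The problem*

$$-\dot x\in Ax+f(t,x),\qquad x(0)=x_0,$$

*has a weak solution on $I$ for every integrably bounded Carathéodory map $f$ if and only if the semigroup generated by $-A$ is compact, that is, maps bounded sets to relatively compact sets at every positive time.*

*Proof.* By Proposition 1.4(1), (S) holds, and (K) is equivalent to compactness of the semigroup. Apply Theorem 2.1 with $\rho=0$, $B_1=0$ and $B_2=A$. □

**Example 2.4.** Let $A$ be maximal monotone and $B(t)=g(t)A$, where $g$ is any positive $\mu$-integrable function. The change of time $\tau=\int_0^tg\,d\mu$ reduces (1.2) to the autonomous inclusion with forcing $h/g$. So (S) holds for all $a\in\overline{D(A)}$, and (K) holds if the semigroup is compact. For instance, both operators in (1.1) may be such multiples of $-\Delta$ with Dirichlet conditions on a bounded domain, and $\rho$ may be the Cantor function. Here $(H_2)$ and $(H_3)$ fail, and $g$ need not be continuous anywhere.

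**Remark 2.5.** The majorants in Parts 3 and 4 are integrable, but in general unbounded. We do not claim that (K) is necessary for the narrower class of perturbations with constant $m$ and $l$.

## 3. An application to optimal control

Let $Z_1,Z_2\subset H$ be nonempty, bounded, closed and convex. A *control* is a pair of Borel maps $\zeta_i:I\to Z_i$. An associated *trajectory* is a weak solution $z=(u,x)$ of (1.1) with $\zeta_1(t)$ and $\zeta_2(t)$ added to the two right-hand sides. Given a lower semicontinuous $\varphi:\mathcal C(I,H\times H)\to\mathbb R$, we consider the problem

$$\text{minimize }\varphi(z)\text{ over all controls and associated trajectories.}\tag{3.1}$$

In [1, Section 3], the controls also enter the operators, and they range over compact subsets of $\mathcal C(I,H)$. Here they act additively, but they are only measurable and their values need not lie in a compact set.

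**Theorem 3.1.** *Assume that $(B_1,d\rho,u_0)$ and $(B_2,dt,x_0)$ satisfy* (S). *Problem* (3.1) *has an optimal solution for all admissible $f_1,f_2$ and all $Z_1,Z_2,\varphi$ as above if and only if both triples satisfy* (K).

*Proof.* Assume (K). A control can be absorbed into $f_1,f_2$, as at the beginning of Part 2. Hence trajectories exist by Theorem 2.1.

Let $z_n$ be trajectories with controls $(\zeta_{1,n},\zeta_{2,n})$. Estimate (2.2), with a larger constant $C$, bounds them uniformly. So the forcings $\mathcal F_iz_n+\zeta_{i,n}$ are dominated by integrable functions. By (2.1), after extraction, $z_n\to z=(u,x)$ uniformly. We may also assume that $\zeta_{i,n}\rightharpoonup\zeta_i$ in $L^1$, and Mazur's lemma shows that $\zeta_i$ can be taken with values in $Z_i$.

Since $\mathcal F_iz_n\to\mathcal F_iz$ in $L^1$, a second use of (2.1) gives

$$u=S_1(\mathcal F_1z+\zeta_1),\qquad x=S_2(\mathcal F_2z+\zeta_2).$$

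Thus the set of trajectories is nonempty and compact, and $\varphi$ attains its minimum on it.

Conversely, suppose that (K) fails for one of the triples. We use the notation of Part 2 and write $y$ for the corresponding component of $z$. Take $f_1=f_2=0$, let $Z_1=Z_2$ be the closed ball of centre $0$ and radius $M\varepsilon_1/\mu(W_1)$, and put

$$\varphi(z)=\frac1{1+N_1(y(t_1))}.$$

For the control $-\varepsilon_1e_{1,k}1_{W_1}/\mu(W_1)$ in that component, (2.6) and (2.7) give $N_1(y(t_1))\ge k$. Since $k$ is arbitrary, the continuous positive cost $\varphi$ has infimum $0$, which is not attained. □

## References

1. N. Abdi and S. Saïdi, *On a control dynamical system with maximal monotone operators*, Khayyam J. Math. **10** (2024), no. 1, 176–203.
2. B. Aigner, J. Simsen and M. Waurick, *Nonautonomous systems of evolution inclusions*, arXiv:2605.19525 (2026).
3. D. Azzam-Laouir, C. Castaing and M.D.P. Monteiro Marques, *Perturbed evolution problems with continuous bounded variation in time and applications*, Set-Valued Var. Anal. **26** (2018), no. 3, 693–728.
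4. P. Baras, *Compacité de l'opérateur $f\mapsto u$ solution d'une équation non linéaire $(du/dt)+Au\ni f$*, C. R. Acad. Sci. Paris Sér. A **286** (1978), 1113–1116.
5. D. Bothe, *Existence and qualitative theory for nonlinear accretive evolutions with Carathéodory forcing*, arXiv:2608.18338 (2026).
6. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.
7. A.N. Godunov, *Peano's theorem in Banach spaces*, Funct. Anal. Appl. **9** (1975), 53–55.
8. A. Jourani and M. Torres-Valdebenito, *Maximal monotone differential inclusions with Volterra and one-sided Lipschitz perturbations under nonlocal initial conditions and applications*, arXiv:2609.27414 (2026).
9. M. Kunze and M.D.P. Monteiro Marques, *BV solutions to evolution problems with time-dependent domains*, Set-Valued Anal. **5** (1997), 57–72.
10. E.J. McShane, *Extension of range of functions*, Bull. Amer. Math. Soc. **40** (1934), 837–842.
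11. Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73** (1967), 591–597.
12. N.H. Pavel, *Nonlinear evolution operators and semigroups*, Lecture Notes in Math. 1260, Springer, 1987.
13. A. Pazy, *A class of semi-linear equations of evolution*, Israel J. Math. **20** (1975), 23–36.
14. A.A. Tolstonogov, *Comparison theorems for evolution inclusions with maximal monotone operators. $L^2$-theory*, Sb. Math. **214** (2023), no. 6, 853–877.
15. A.A. Tolstonogov, *A prox-regular sweeping process coupled with a maximal monotone differential inclusion*, Izv. Ross. Akad. Nauk Ser. Mat. **89** (2025), no. 5, 181–232.
16. A.A. Vladimirov, *Nonstationary dissipative evolution equations in a Hilbert space*, Nonlinear Anal. **17** (1991), no. 6, 499–518.
17. I.I. Vrabie, *The nonlinear version of Pazy's local existence theorem*, Israel J. Math. **32** (1979), 221–235.
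18. J.A. Yorke, *A continuous differential equation in Hilbert space without existence*, Funkcial. Ekvac. **13** (1970), 19–21.
19. E.H. Zarantonello, *Projections on convex sets in Hilbert space and spectral theory*, in: Contributions to Nonlinear Functional Analysis, Academic Press, New York, 1971, 237–424.
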